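\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Alg}{GridMin}

\title{A simple algorithm for minimizing discrete convic functions in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \cite{VGZC}, Veselov, Gribanov, Zolotykh and Chirkov proved that a discrete convic function on the integer points of an $n$-dimensional ball of radius $\rho$ can be minimized with $2^{O(n^2\log n)}\log\rho$ comparisons and $2^{O(n^2\log n)}\poly(\log\rho)$ bit operations. Their proof combines the shallow-cut ellipsoid method with Korkin--Zolotarev reduction. We give a short proof that needs neither. Our algorithm keeps $n$ slabs with integer normals. In one step it sorts a small grid, reads off a flat direction from the best points, and replaces one slab by a slab of half the width. The only results quoted are Minkowski's theorem on linear forms and the polynomial computability of the Hermite normal form. The proof also lowers the factor $2^{O(n^2\log n)}$ to $2^{O(n\log n)}$ in both bounds.
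\end{abstract}

\section{Introduction}

Lenstra's theorem \cite{Lenstra} on integer linear programming in fixed dimension has been extended to many problems of convex and quasiconvex integer minimization. Most of these extensions rely on separating hyperplanes. In \cite{Dadush}, convex sets given by a separation oracle are treated with a $2^{O(n\log n)}$ dependence on the dimension $n$. In the recent preprint \cite{Luo}, the dependence is reduced to $2^{O(n)}$ for a strong separation oracle. In \cite{OWW}, ellipsoids are avoided at the price of solving mixed integer linear programs. In \cite{HG}, separation is required at integer points only.

The comparison oracle returns no hyperplanes. Given two points $x$ and $y$, it only tells whether $f(x)\le f(y)$. In \cite{JOGO}, the classes of functions now called \emph{convic} and \emph{discrete convic} were introduced for this oracle. It was also shown there that minimizing a discrete convic function in a ball of radius $\rho$ takes $\Omega(2^n\log\rho)$ comparisons. In \cite{VGZC}, this problem was solved with $2^{O(n^2\log n)}\log\rho$ comparisons and bit complexity $2^{O(n^2\log n)}\poly(\log\rho)$. Discrete convic minimization has since served as a subroutine in quadratic and block-structured integer programming \cite{AH,JOW}.

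The proof in \cite{VGZC} is the only one known to us. It derives a shallow cut from a computation with cones tangent to a ball. It also uses the shallow-cut ellipsoid method, an algorithm for Korkin--Zolotarev bases, a bound for their orthogonality defect, and a preprocessing procedure from \cite{Dadush} that controls the size of the numbers.

In this paper we prove the theorem of \cite{VGZC} without any of these ingredients, and obtain the stronger bounds $2^{O(n\log n)}\log\rho$ and $2^{O(n\log n)}\poly(\log\rho)$. The main observation is the following. Sort the points of a grid by the value of the function, and take the longest initial part of the list that is flat in some integer direction. Then every point of the grid's cube that beats the whole grid lies in a thin slab with the same normal. If the grid steps are powers of two, this slab can directly replace one of the $n$ slabs that localize the minimum. Progress is measured by counting halvings, and no volumes have to be tracked.

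Several auxiliary ideas are borrowed. Branching on a few parallel hyperplanes is due to Lenstra \cite{Lenstra}. Querying a bounded part of a coarse sublattice, so that all queries are integral, is the idea of \cite{VGZC}. Passing from coarse grids to finer ones is the usual scaling technique; see \cite{HS,AH}. Lemmas~\ref{lem_ext}, \ref{lem_flat} and \ref{lem_hnf} are known in substance; we give their sources and also prove them.

Section~\ref{sec_def} fixes the notation. Section~\ref{sec_flat} recalls the flatness theorem. The slab is constructed in Section~\ref{sec_slab}. The algorithm and the main theorem are in Section~\ref{sec_alg}.

\section{Definitions and notation}\label{sec_def}

We write $\cone X$ and $\conv X$ for the conic and the convex hull of $X\subseteq\RR^n$, and $\|x\|$ for the Euclidean norm. For vectors, $|x|$, $\lfloor x\rfloor$ and inequalities are understood coordinatewise. A \emph{convex body} is a compact convex set with nonempty interior. The \emph{width along $a$} and the \emph{lattice width} of a nonempty compact set $X$ are
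$$
w_a(X)=\max_{x,x'\in X}a^\top(x-x'),\qquad
w(X)=\inf_{a\in\ZZ^n\setminus\{0\}}w_a(X).
$$

Let $D\subset\RR^n$ be discrete. Following \cite{JOGO,VGZC}, we call $f:D\to\RR$ \emph{discrete convic} if, for all $y,z\in D$,
\begin{equation}\label{convic}
z\in y+\cone\{y-x:\ x\in D,\ f(x)\le f(y)\}
\quad\Longrightarrow\quad f(y)\le f(z).
\end{equation}
It is immediate from the definition that if an affine map $\varphi$ sends a discrete set $L$ into $D$, then $f\circ\varphi$ is discrete convic on $L$.

Our task is to minimize a discrete convic function on $D=B_\rho\cap\ZZ^n$, where $B_\rho=\{x:\|x\|\le\rho\}$ and $\rho\ge2$. The set $D$ is specified by the integer $\lfloor\rho^2\rfloor$, and the oracle compares points of $D$ only. We first remove this restriction by a penalty, as is done for constraints in \cite[Section~3]{JOGO} and \cite[Appendix~A]{AH}.

\begin{lemma}\label{lem_ext}
Let $f$ be discrete convic on $D=B_\rho\cap\ZZ^n$. Put $f(x)=\max_D f+\|x\|^2$ for $x\in\ZZ^n\setminus D$. Then $f$ is discrete convic on $\ZZ^n$.
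\end{lemma}

\begin{proof}
Let $y,z\in\ZZ^n$ satisfy the premise of (\ref{convic}) for the extended function. If $y\in D$, then all $x$ with $f(x)\le f(y)$ lie in $D$. So $f(y)\le f(z)$ holds by assumption for $z\in D$, and trivially for $z\notin D$. If $y\notin D$, then $f(x)\le f(y)$ implies $\|x\|\le\|y\|$, and hence $y^\top(y-x)\ge0$. Therefore $y^\top(z-y)\ge0$, which gives $\|z\|\ge\|y\|$ and $f(z)\ge f(y)$.
\end{proof}

A comparison involving a point outside $D$ is decided by the norms alone. Thus one comparison for the extended function costs at most one call to the original oracle.

\section{The flatness theorem}\label{sec_flat}

We need Khinchine's flatness theorem with some polynomial constant. Much sharper versions are classical \cite{KL}, and the reader who knows them may skip the proof below. It follows the projection argument of Kannan and Lov\'asz \cite{KL} and uses Minkowski's theorem on linear forms \cite[Chapter~III]{Cassels}: \emph{for every nonsingular $C\in\RR^{n\times n}$ there is a nonzero $x\in\ZZ^n$ with $\|Cx\|_\infty\le|\det C|^{1/n}$.}

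\begin{lemma}\label{lem_flat}
A convex body $K\subset\RR^n$ with $w(K)\ge n^3$ contains an integer point. If $w(K)>n^3$, then so does its interior.
\end{lemma}

\begin{proof}
The second claim follows from the first by shrinking $K$ slightly towards an interior point. We prove the first by induction; the case $n=1$ is clear.

Choose a matrix $B$ with columns in $K-K$ that maximizes $\delta=|\det B|^{1/n}$. By Cramer's rule, $K-K\subseteq B[-1,1]^n$. Minkowski's theorem gives nonzero $a,v\in\ZZ^n$ with $\|B^\top a\|_\infty\le\delta$ and $\|B^{-1}v\|_\infty\le1/\delta$. Then $n^3\le w_a(K)\le n\delta$, and so $\|B^{-1}v\|_1\le1/n$. Since $K-K$ is convex and symmetric, $nv\in K-K$.

We may assume that $v$ is primitive and, after a unimodular change of coordinates, that $v=e_n$. Take $p$ with $p,\,p+ne_n\in K$ and put $K'=\frac1n p+(1-\frac1n)K$. Then $K'+[0,1]e_n\subseteq K$. The projection of $K'$ to the first $n-1$ coordinates has lattice width at least $(1-\frac1n)n^3\ge(n-1)^3$. By induction, $K'$ has a point whose first $n-1$ coordinates are integers. Rounding its last coordinate up gives an integer point of $K$.
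\end{proof}

\section{The cutting slab construction}\label{sec_slab}

Denote
$$
M=18n^3,\qquad N=nM+1,\qquad G=\ZZ^n\cap[-N,N]^n .
$$
In this section $g$ is a discrete convic function on a lattice $L\supseteq\ZZ^n$. The next lemma shows that the order of $g$ on the grid $G$ confines all better points of the cube $[-N,N]^n$ to a slab, however fine $L$ may be.

\begin{lemma}\label{lem_slab}
List the points of $G$ so that $g(y_1)\le g(y_2)\le\cdots$, breaking ties arbitrarily. Let $S=\{y_1,\dots,y_j\}$ be the longest initial part with $w(S)\le3n^3$, and let $a\in\ZZ^n\setminus\{0\}$ satisfy $w_a(S)\le3n^3$. Then every $z\in L\cap[-N,N]^n$ with $g(z)<g(y_1)$ satisfies
$$
|a^\top(z-y_1)|\le M/2 .
$$
\end{lemma}

\begin{proof}
Since $w(G)=2N>3n^3$, the point $y_{j+1}$ exists. Put
$$
K=\conv\{z,y_1,\dots,y_{j+1}\}\subseteq[-N,N]^n .
$$
The integer points $y_1,\dots,y_{j+1}$ form a set of lattice width greater than $3n^3$. In particular, they do not lie in a hyperplane. So $K$ is a convex body with $w(K)>3n^3$.

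\emph{Every integer point $u$ in the interior of $K$ belongs to $S$.} Otherwise $u\in G\setminus S$, and so $g(x)\le g(u)$ for every vertex $x$ of $K$. As $u$ is interior, the vectors $u-x$ generate all of $\RR^n$ as a cone. Then (\ref{convic}) gives $g(u)\le g(z)<g(y_1)$, which is impossible for $u\in G$.

Let $p$ and $q$ maximize and minimize $a^\top x$ over $K$. The bodies $\frac23p+\frac13K$ and $\frac23q+\frac13K$ lie in $K$ and have lattice width greater than $n^3$. By Lemma~\ref{lem_flat}, their interiors contain integer points $u$ and $u'$, respectively, and we have just seen that $u,u'\in S$. The value $a^\top u$ lies in the top third of the interval $[a^\top q,a^\top p]$, and $a^\top u'$ lies in the bottom third. Hence
$$
|a^\top(z-y_1)|\le w_a(K)\le 3\,a^\top(u-u')\le 3\,w_a(S)\le 9n^3=M/2. \qedhere
$$
\end{proof}

Applying flatness to a shrunken copy placed at an extreme point is a known device; compare \cite[Section~2]{ES}. Since the grid is small, the slab can be found by exhaustive search.

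\begin{lemma}\label{lem_comp}
A point $y_1$ and a vector $a$ as in Lemma~\ref{lem_slab}, with $\|a\|_1\le2^{O(n\log n)}$, can be found using $2^{O(n\log n)}$ bit operations and comparisons between points of $G$.
\end{lemma}

\begin{proof}
Sort the $(2N+1)^n=2^{O(n\log n)}$ points of $G$. For each initial part $S$, look for a nonzero integer $a$ with $w_a(S)\le3n^3$ as follows. If $S$ lies in a hyperplane, take an integer normal given by Cramer's rule. Otherwise choose a nonsingular matrix $C$ whose rows are differences of points of $S$. Every suitable $a$ has $Ca\in\{-3n^3,\dots,3n^3\}^n$, so it is enough to test $(6n^3+1)^n$ vectors. In both cases Cramer's rule gives $\|a\|_\infty\le n!\,(2N)^n$.
\end{proof}

\section{The algorithm}\label{sec_alg}

The algorithm stores the best point $x^*$ found so far. To \emph{record} a point $p$ means to set $x^*:=p$ if $f(p)<f(x^*)$. The points that may still improve on $x^*$ are confined by $n$ slabs
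\begin{equation}\label{slabs}
|Az-b|\le Mh .
\end{equation}
Here $A$ is a nonsingular integer matrix with rows $A_1,\dots,A_n$, the vector $b$ is integral, and $h_1,\dots,h_n\in\{1,2,4,\dots\}$.

To lay a grid of integer points over the set (\ref{slabs}), we enclose it in a box in unimodular coordinates. For this we use a form of Mahler's classical passage from independent lattice vectors to a basis; see \cite[Chapter~V]{Cassels}.

\begin{lemma}\label{lem_hnf}
Given a nonsingular $A\in\ZZ^{n\times n}$, one can find in polynomial time a lower triangular matrix $T$ with entries in $[0,1]$ such that $V=TA$ is unimodular. If $h_1\le\dots\le h_n$ and $c=\lfloor Tb\rfloor$, then (\ref{slabs}) implies
\begin{equation}\label{box}
|Vz-c|\le Nh .
\end{equation}
\end{lemma}

\begin{proof}
We use the Hermite normal form \cite{KB}, \cite[Section~5.3]{Schrijver}, transposed and with the coordinates reversed: \emph{for a nonsingular rational matrix $Q$ one can find in polynomial time a unimodular $V$ such that $VQ$ is lower triangular and nonnegative, with the largest entry of each column on the diagonal.}

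Take $Q=A^{-1}$ and $T=VA^{-1}$. The triangular matrix $T^{-1}=AV^{-1}$ is integral. Hence the diagonal entries of $T$, and so all its entries, are at most~$1$. Finally, $Vz-c=T(Az-b)+(Tb-c)$, and the $i$-th coordinate of this vector has absolute value at most $M(h_1+\dots+h_i)+1\le Nh_i$.
\end{proof}

The algorithm $\Alg$ is shown in Fig.~\ref{fig_alg}. The constants $M$ and $N$ always refer to the dimension of the current call. The box (\ref{box}) is rebuilt from (\ref{slabs}) in every iteration, so the factor $N/M$ lost in Lemma~\ref{lem_hnf} does not accumulate.

\begin{figure}[ht]
\hrule\medskip
\noindent\textbf{Input:} a comparison oracle for a discrete convic $f:\ZZ^n\to\RR$, and an integer $R\ge1$.

\noindent\textbf{Output:} $x^*\in\ZZ^n$ such that $f(x^*)\le f(z)$ for all $z\in\ZZ^n\cap[-R,R]^n$.
\begin{enumerate}
\item[1.] Set $x^*:=0$. If $n=0$, return $x^*$. Otherwise set $A:=I$, $b:=0$, and $h_i:=2^{\lceil\log_2R\rceil}$ for all $i$.
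\item[2.] Reorder the inequalities (\ref{slabs}) so that $h_1\le\dots\le h_n$. Find $T$, $V$, $c$ by Lemma~\ref{lem_hnf}, and set $H:=\diag(h_1,\dots,h_n)$. If $h_1=1$, go to step~5.
\item[3.] Find $y_1$ and $a$ by Lemma~\ref{lem_comp} for the function $g(\xi)=f\bigl(V^{-1}(c+H\xi)\bigr)$ on $L=H^{-1}\ZZ^n$. Record $p:=V^{-1}(c+Hy_1)$.
\item[4.] Let $k$ be the largest index with $a_k\ne0$, and let $d:=h_kH^{-1}a$. Set
$$A_k:=d^\top V,\qquad b_k:=d^\top Vp,\qquad h_k:=h_k/2,$$
and go to step~2.
\item[5.] For each $\alpha=-N,\dots,N$, put $\varphi_\alpha(u)=V^{-1}\bigl(c+\binom{\alpha}{u}\bigr)$ for $u\in\ZZ^{n-1}$, compute $u_\alpha:=\Alg(f\circ\varphi_\alpha,\,Nh_n)$, and record $\varphi_\alpha(u_\alpha)$. Then return $x^*$.
\end{enumerate}
\hrule
\caption{The algorithm $\Alg(f,R)$}\label{fig_alg}
\end{figure}

\begin{theorem}
A discrete convic function on $B_\rho\cap\ZZ^n$, given by the comparison oracle, can be minimized by a deterministic algorithm with $2^{O(n\log n)}\log\rho$ oracle calls and bit complexity $2^{O(n\log n)}\poly(\log\rho)$. The degree of the polynomial does not depend on $n$.
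\end{theorem}

\begin{proof}
Extend $f$ by Lemma~\ref{lem_ext} and call $\Alg(f,\lfloor\rho\rfloor)$. Every point outside $B_\rho$ is worse than every point inside. So an output with the property stated in Fig.~\ref{fig_alg} lies in $B_\rho$ and minimizes $f$ there.

\emph{Correctness.} We use induction on $n$; the case $n=0$ is trivial. Call $z\in\ZZ^n\cap[-R,R]^n$ a \emph{candidate} if $f(z)<f(x^*)$. We claim that at step~2 the system (\ref{slabs}) always has the required form and holds for all candidates. This is true after step~1. Consider one pass through steps 3 and~4.

We have $d_i=a_ih_k/h_i$, where $h_i$ divides $h_k$ for $i\le k$, and $a_i=0$ for $i>k$. Hence $d$ is integral, and so are the new $A_k$ and $b_k$. The new row $d^\top V=d^\top TA$ is a combination of the old rows in which $A_k$ has the coefficient $a_kT_{kk}\ne0$. So $A$ stays nonsingular. Also, $h_k\ge h_1\ge2$ before the halving.

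Let $z$ remain a candidate after step~3, and put $\zeta=H^{-1}(Vz-c)$. By (\ref{box}), $\zeta\in L\cap[-N,N]^n$. Moreover, $g(\zeta)=f(z)<f(p)=g(y_1)$. With the old value of $h_k$, Lemma~\ref{lem_slab} gives
$$
|d^\top V(z-p)|=|d^\top H(\zeta-y_1)|=h_k\,|a^\top(\zeta-y_1)|\le Mh_k/2 .
$$
This is the new $k$-th inequality, and the claim follows.

Each pass halves the positive integer $h_1\cdots h_n$, so step~5 is reached after at most $n\lceil\log_2R\rceil$ passes. At that moment $h_1=1$. By (\ref{box}), every candidate $z$ equals $\varphi_\alpha(u)$ for some integral $\alpha$ and $u$ with $|\alpha|\le N$ and $\|u\|_\infty\le Nh_n$. The function $f\circ\varphi_\alpha$ is discrete convic, so by induction the recorded point $\varphi_\alpha(u_\alpha)$ is no worse than $z$. Thus no candidate is left at the end.

\emph{Oracle calls.} A call of $\Alg$ makes $2N+1$ calls in dimension $n-1$, with radius $Nh_n\le2NR$. Hence there are $2^{O(n\log n)}$ calls in total, and each has $\log R=O(n\log n+\log\rho)$. A call makes at most $n\lceil\log_2R\rceil$ passes, and by Lemma~\ref{lem_comp} a pass takes $2^{O(n\log n)}$ comparisons. The total is $2^{O(n\log n)}\log\rho$.

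\emph{Bit complexity.} By Lemmas~\ref{lem_comp} and \ref{lem_hnf} and the count above, it suffices to show that all numbers have $\poly(n,\log\rho)$ bits. Within one call, let $\mu\ge1$ be the least number such that, for all $i$, the entries in row $i$ of $(A\mid b)$ have absolute value at most $\mu h_i$. Initially $\mu=1$. The entries in row $i$ of $(V\mid Vp)=(TA\mid c+Hy_1)$ are bounded by $n\mu h_i+1+Nh_i\le2N\mu h_i$. So the entries of the new row $d^\top(V\mid Vp)$ are bounded by $2N\|a\|_1\mu h_k$. Therefore one pass multiplies $\mu$ by at most $4N\|a\|_1\le2^{O(n\log n)}$. Since there are at most $n\lceil\log_2R\rceil$ passes, $A$ and $b$ always have size $\poly(n,\log\rho)$, and so does everything computed from them in steps 2--5.

A recursive call receives only its radius and an oracle, so these sizes do not compound from level to level. A query reaches the original function through a composition of at most $n$ affine maps of the size just bounded. Hence it also has size $\poly(n,\log\rho)$ and is computed in polynomial time.
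\end{proof}

\end{document}
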